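# SGD with memory on arbitrary data: exact limits of stochastic acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Yarotsky and Velikanov showed that SGD with one auxiliary vector can remain stable at an arbitrarily large effective learning rate $\eta$, and so have an arbitrarily small loss constant. Their proof assumes Gaussian-like sampling noise. We determine how far this acceleration goes for an arbitrary distribution with bounded features. We attach to the data a single *noise operator*, with essential spectral radii $\kappa_1\ge\kappa_2$ on $L^1$ and $L^2$. At batch size $B$, the supremum of stable $\eta$ over all memory sizes is exactly $2B/\kappa_2$, and the supremum that keeps the loss summable is exactly $2B/\kappa_1$. Memory 1 suffices for both. Both are infinite for every continuous kernel on a compact domain, and both equal $2B$ for Matérn kernels with heavy-tailed inputs. When $\kappa_2>0$, the infinite-memory corner algorithms diverge at every batch size. For the Laplace kernel with a particular exponential input law, the two limits are $2B$ and $8B/\pi$. Between them lies a new phase, in which raising $\eta$ lowers the loss exponent by an amount that we compute exactly.

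## 1 Introduction

On least squares problems with a power-law spectrum, stationary SGD typically converges as $L_t\sim C_Lt^{-\zeta}$. Yarotsky & Velikanov (2025), cited below as YV, studied all stationary first-order algorithms that store $M$ auxiliary vectors. They found that stable algorithms share the exponent of plain SGD. In the signal-dominated phase the constant scales as $C_L\propto\eta^{-\zeta}$, where $\eta=\alpha_{\rm eff}$ is an effective learning rate. They then proved that $\eta$ can be made arbitrarily large at a fixed batch size, already with $M=1$. Later work improved the exponent itself, using schedules (Ferbach et al., 2025) or infinite memory (Yarotsky, 2025).

These results rely on Gaussian data or on the *spectrally expressible* (SE) approximation, which replaces the fourth moments of the data by a function of the Hessian. Some assumption is needed, since one-hot data are known to obstruct acceleration (Jain et al., 2018). This leaves a quantitative question: **for a given data distribution, how large can memory make the effective learning rate?** Section A reviews related work.

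**Our contributions.** We answer this question for the true mini-batch dynamics, assuming only bounded features.

1. **An invariant of all memory-$M$ algorithms.** We replace the scalar noise propagators of YV by operators on the data space. Up to a compact operator, their sum is $\frac{\eta}{2B}K$, where $K$ depends only on the data.
2. **Exact limits.** The essential spectrum of $K$ gives two upper limits on $\eta$, valid for every $M$. The memory-1 family of YV approaches both. The same obstruction makes corner algorithms diverge.
3. **Examples on both sides.** The acceleration of YV extends to all compactly supported features, with no kurtosis condition. It fails for Matérn kernels with heavy-tailed inputs. The Hessian does not determine which case occurs.
4. **A new phase.** In a solvable kernel problem, stable stationary algorithms lose the exponent of plain SGD. We find the best worst-case exponent as a function of $\eta/B$.

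## 2 The setting

Let $\rho$ be a distribution on an infinite-dimensional separable real Hilbert space $\mathcal H$, with $\|\mathbf x\|\le1$ almost surely. The Hessian $\mathbf H=\mathbb E[\mathbf x\otimes\mathbf x]$ has eigenvalues $\lambda_k\searrow0$. We restrict $\mathcal H$ to the closed span of the data, so that all $\lambda_k>0$. Coordinates always refer to the eigenbasis of $\mathbf H$.

The loss is $L(\mathbf w)=\frac12\mathbb E\langle\mathbf x,\mathbf w-\mathbf w_*\rangle^2$, where $\sum_k\lambda_kw_{*,k}^2<\infty$. The target is *feasible* if $\|\mathbf w_*\|<\infty$. We sometimes use the source condition
$$\sum_{k:\lambda_k<\lambda}\lambda_kw_{*,k}^2=Q\lambda^\zeta(1+o(1)),\qquad\lambda\to0.\tag{1}$$

**Memory-$M$ algorithms.** Starting from $\mathbf w_0=0$ and $\mathbf u_0=0\in\mathcal H^M$, we iterate
$$\mathbf w_{t+1}=\mathbf w_t-\alpha\mathbf g_t+\mathbf b^T\mathbf u_t,\qquad\mathbf u_{t+1}=\mathbf c\,\mathbf g_t+D\mathbf u_t.$$
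Here $\mathbf g_t$ is the gradient at the query point $\mathbf w_t+\mathbf a^T\mathbf u_t$, averaged over $B$ fresh samples. We write $L_t=\mathbb EL(\mathbf w_t)$ and
$$S_\lambda=\begin{pmatrix}1&\mathbf b^T\\0&D\end{pmatrix}+\lambda\begin{pmatrix}-\alpha\\\mathbf c\end{pmatrix}(1,\mathbf a^T),\qquad\eta=\alpha-\mathbf b^T(1-D)^{-1}\mathbf c.$$
The algorithm is *admissible* if $\eta>0$ and the matrices $D$ and $S_{\lambda_k}$ all have spectral radius below 1. These are the noiseless stability conditions of YV, imposed only on the spectrum.

**Corner algorithms.** The query point can be written as
$$-\sum_{s<t}\ell_{t-s}\,\mathbf g_s,\tag{2}$$
with scalar weights $\ell_t$ that converge exponentially to $\eta$. A *corner algorithm* (Yarotsky, 2025) uses (2) as both query and output, with growing weights. The function $\hat\ell(z)=\sum_{t\ge1}\ell_tz^t$ is analytic in the unit disc, and $\hat\ell(z)=(A+o(1))(1-z)^{-\theta}$ as $z\to1$, for some $A>0$ and $1<\theta<2$.

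## 3 The noise operator

**Propagators on the data space.** Let $\mathbf v_t$ be the query point minus $\mathbf w_*$, and let $\mathbf n_t=\mathbf g_t-\mathbf H\mathbf v_t$ be the sampling noise. By linearity there are polynomials $\sigma_t,h_t$, the signal and noise *responses*, such that
$$\mathbf v_t=-\sigma_t(\mathbf H)\mathbf w_*-\sum_{s<t}h_{t-s}(\mathbf H)\mathbf n_s.\tag{3}$$
Under the SE approximation the loss obeys a closed scalar recursion. In general we must also know which data points carry the loss. Define
$$r_t(\mathbf x)=\mathbb E\langle\mathbf x,\mathbf v_t\rangle^2,\qquad\mathcal V_t(\mathbf x)=\langle\mathbf x,\sigma_t(\mathbf H)\mathbf w_*\rangle^2,\qquad\mathcal U_t(\mathbf x,\mathbf x')=\tfrac1B\langle\mathbf x,h_t(\mathbf H)\mathbf x'\rangle^2.$$
Kernels act on functions by integration against $\rho$. The $\mathbf n_s$ are martingale differences with covariance at most $\frac1B\int r_s(\mathbf x)\,\mathbf x\otimes\mathbf x\,d\rho$. Hence
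$$r_t\le\mathcal V_t+\sum_{s<t}\mathcal U_{t-s}r_s.\tag{4}$$
The operator $\mathcal U_\Sigma=\sum_{t\ge1}\mathcal U_t$ takes the place of the number $U_\Sigma$ in the stability condition $U_\Sigma<1$ of YV.

**The part that memory cannot change.** Define the *noise operator* by the kernel
$$K(\mathbf x,\mathbf x')=2\int_0^\infty\langle\mathbf x,e^{-s\mathbf H}\mathbf x'\rangle^2\,ds.$$
This kernel is symmetric and nonnegative, and $\int K(\mathbf x,\mathbf x')\,d\rho(\mathbf x')=\|\mathbf x\|^2$. Thus $K$ is a contraction on every $L^p(\rho)$. For unit-norm features it is a reversible Markov kernel, describing how an error at one data point creates errors at others.

For $1\le p\le2$, let $\kappa_p$ be the essential spectral radius of $K$ on $L^p(\rho)$:
$$\kappa_p=\lim_{n\to\infty}\operatorname{dist}(K^n,\text{compact operators on }L^p)^{1/n}.$$

**Proposition 1** (Section B). *For every admissible algorithm and every $1\le p\le2$, the operator $\mathcal U_\Sigma-\frac{\eta}{2B}K$ is compact on $L^p(\rho)$.*

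At a fixed $\eta$, the remaining parameters can therefore move isolated eigenvalues of $\mathcal U_\Sigma$, but not its essential spectrum. We show next that this is the only obstruction to acceleration.

## 4 Limits of acceleration for memory-$M$ SGD

We say that the loss *diverges exponentially* if $\limsup_tL_t^{1/t}>1$.

**Theorem 1** (Section C).

1. **[Divergence]** *An admissible algorithm of any memory size with $\eta\kappa_2>2B$ diverges exponentially on some feasible target.*
2. **[Slowdown]** *An admissible algorithm of any memory size with $\eta\kappa_1>2B$ has $\sum_tL_t=\infty$ on some feasible target.*
3. **[Infinite memory]** *If $\kappa_2>0$, every corner algorithm diverges exponentially on some feasible target, at every batch size.*

The bad targets are not exceptional. Since $\sqrt{L_t}$ is a seminorm of $\mathbf w_*$, in each case the other feasible targets form a proper linear subspace.

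**Theorem 2** (Section D). *Let $\eta>0$ and $\eta\kappa_2<2B$. There is an admissible memory-1 algorithm with $\mathbf a=0$ and effective learning rate $\eta$ that has the following properties.*

1. **[Convergence]** *For every $p\in[1,2]$ with $\eta\kappa_p<2B$, feasible targets obey $L_t=O(\|\mathbf w_*\|^2t^{-1/p})$.*
2. **[Retained exponent]** *If $\eta\kappa_1<2B$, then $\sum_tL_t<\infty$ for feasible targets, and $L_t\asymp t^{-\zeta}$ under (1) with $0<\zeta<1$.*
3. **[Small constant]** *If $\rho$ has compact support, then all $\kappa_p=0$, so $\eta$ is arbitrary. Given $\varepsilon>0$ and $0<\zeta<1$, the algorithm can then be chosen so that, under (1),*
$$\limsup_{t\to\infty}t^\zeta L_t\le(1+\varepsilon)\tfrac12Q\,\Gamma(\zeta+1)(2\eta)^{-\zeta}.$$

Together the theorems give, for admissible algorithms of each memory size $M\ge1$,
$$\sup\{\eta:\ L_t\to0\text{ on all feasible targets}\}=\frac{2B}{\kappa_2},$$
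$$\sup\Big\{\eta:\ \sum_tL_t<\infty\text{ on all feasible targets}\Big\}=\frac{2B}{\kappa_1}.$$
Neither additional memory nor a shift $\mathbf a\ne0$ raises these limits.

Noise only increases the loss, and the noiseless loss constant is $\frac12Q\,\Gamma(\zeta+1)(2\eta)^{-\zeta}$ (Section B). So part 3 is sharp up to $\varepsilon$. For the same reason, every admissible algorithm that converges on all feasible targets obeys, under (1),
$$\liminf_{t\to\infty}t^\zeta L_t\ge\tfrac12Q\,\Gamma(\zeta+1)\Big(\frac{\kappa_2}{4B}\Big)^\zeta.$$

## 5 Dependence on the data

Let $\chi=\lim_n\operatorname{ess\,sup}\sum_{k>n}x_k^2$. It vanishes when $\rho$ has compact support.

**Proposition 2** (Section E). *Let $1\le p\le2$.*

1. *We have $\limsup_k\mathbb E[x_k^4]/\lambda_k\le\kappa_2\le\kappa_p\le\chi$.*
2. *If $\mathbb E[\langle\mathbf x,\mathbf C\mathbf x\rangle\,\mathbf x\otimes\mathbf x]\preceq\tau_1\operatorname{Tr}(\mathbf{HC})\mathbf H$ for some $\tau_1$ and all $\mathbf C\succeq0$, then $\kappa_1=\kappa_2=0$.*
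3. *For every Hessian of trace 1 and every $\kappa\in[0,1]$, some distribution on the unit sphere has this Hessian and has all $\kappa_p=\kappa$.*
4. *Let $\mathbf x$ be the feature vector of an input $\mathbf y\in\mathbb R^d$ for a Matérn kernel with unit diagonal. If $\mathbb Ee^{\epsilon|\mathbf y|}=\infty$ for all $\epsilon>0$, then $\kappa_p=1$.*

Item 2 explains why the SE approximation sees no limit on $\eta$. Its hypothesis can fail for compactly supported data, for example when $\mathbf x=2^{-k}\mathbf e_k$ with probability $2^{-k}$. Theorem 2 covers every continuous kernel on a compact domain, with any input distribution.

Item 4 is the opposite extreme. For $B=1$ and $\|\mathbf x\|=1$, a plain SGD step reduces $\|\mathbf v_t\|^2$ by $\alpha(2-\alpha)\langle\mathbf x,\mathbf v_t\rangle^2$, so the loss is summable for all $0<\alpha<2$. On these problems plain SGD already reaches the limit for all memory sizes.

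## 6 Detailed investigation of the Laplace kernel

Consider the kernel $e^{-|y-y'|}$ with input density $4e^{-4y}$ on $y>0$. Its eigenvalues are $\lambda_k=2\pi^{-2}(k-\frac12)^{-2}$. For this spectrum, the SE theory predicts that $\eta$ is unlimited and that every stable algorithm keeps any exponent $\zeta<\frac32$. Define
$$\Phi(\gamma)=\frac{\tan(\pi\gamma/4)}{\gamma},$$
which increases from $\pi/4$ to $1$ on $[0,1]$.

**Theorem 3** (Section F). *For this problem $\kappa_p=\Phi(\frac2p-1)$. In particular $\kappa_1=1$ and $\kappa_2=\pi/4$. For $2B<\eta<8B/\pi$, define $\xi\in(\frac12,1)$ by $\Phi(2\xi-1)=2B/\eta$.*

1. *Some admissible memory-1 algorithm with effective learning rate $\eta$ has $L_t=O(t^{-\xi'})$ for all $\xi'<\xi$ and all feasible targets.*
2. *For every admissible algorithm with effective learning rate $\eta$ and every $\xi'>\xi$, the bound $L_t=O(t^{-\xi'})$ fails on some feasible target. For each $\zeta\in(\xi,1)$, it also fails on some target obeying (1).*

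| Effective learning rate | Best possible behaviour on feasible targets, for any $M\ge1$ |
|---|---|
| $\eta<2B$ | summable loss, $L_t=O(t^{-1})$ |
| $2B<\eta<8B/\pi$ | worst-case exponent $\xi$, falling from $1$ to $\frac12$ |
| $\eta>8B/\pi$ | exponential divergence |

In the middle phase, the attempt to improve the loss constant worsens the exponent, although the algorithm can remain stable.

## 7 Discussion

We have found the exact range of effective learning rates available to stationary SGD with finite memory. One auxiliary vector neutralizes the discrete spectrum of the noise operator, and no number of vectors affects its essential spectrum. By Proposition 2, the capacity and source exponents alone cannot tell whether a problem admits this acceleration.

Our results do not cover unbounded features or the boundary cases $\eta\kappa_p=2B$, and the loss constant is controlled only for $\zeta<1$. The lower bounds concern stationary algorithms. Finding the corresponding invariant for time-dependent schedules remains open.

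## A Related work

**Acceleration under power laws.** Velikanov et al. (2023) introduced the SE approximation and showed that Heavy Ball has a bounded effective learning rate. From YV we take the algorithm class, the memory-1 family of Section D, and the idea of isolating one long propagator. Ferbach et al. (2025) analyze scheduled momentum on Gaussian random features. Yarotsky (2025) obtains rates approaching $t^{-2\zeta}$ under the SE approximation. Our negative results concern data outside the hypotheses of these works.

**Stability and lower bounds.** In finite dimension, Ma & Ying (2021) and Mulayoff & Michaeli (2024) characterize the mean-square stability of plain SGD. Our $K$ is a data-space form of the single-sample operator in the latter's threshold. Andreyev et al. (2026) show that, to leading order, Heavy Ball obeys the SGD criterion at its effective learning rate. Morwani et al. (2026) and Everett & Paquette (2026) treat specific momentum methods. Jain et al. (2018) and Varre & Flammarion (2022) use one-hot data for lower bounds. We know of no earlier result that optimizes the stability threshold over all memory algorithms for a given distribution.

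**Techniques.** Lemma 4 adapts the Birman–Schwinger principle. Lemma 2 is a standard duality argument. Inequality (15) is an elementary version of Stein's (1970) maximal inequality. Logarithm-free last-iterate bounds for plain SGD are due to Dereziński & Dong (2026) and Schliserman & Koren (2026).

## B Responses, kernels and proof of Proposition 1

Constants $c,C$ may depend on the algorithm and the problem, while $C_\eta$ depends only on $\eta$. We write $p'$ for the exponent conjugate to $p$.

**Responses.** For a memory-$M$ algorithm,
$$\sigma_t(\lambda)=(1,\mathbf a^T)S_\lambda^t\binom10,\qquad h_t(\lambda)=(1,\mathbf a^T)S_\lambda^{t-1}\binom{\alpha}{-\mathbf c}.$$
Replacing the leading row $(1,\mathbf a^T)$ by $(1,0)$ gives the responses $\tilde\sigma_t,\tilde h_t$ of the output error $\mathbf w_t-\mathbf w_*$.

Let the algorithm be admissible. Then $S_0$ has the simple eigenvalue 1, with right eigenvector $(1,0)^T$ and left eigenvector $(1,\mathbf b^T(1-D)^{-1})$. Its other eigenvalues lie inside the unit disc. Perturbation theory gives $\beta<1$ such that, for small $\lambda$,
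$$\sigma_t=(1+O(\lambda))\mu_\lambda^t+O(\beta^t),\qquad h_t=(\eta+O(\lambda))\mu_\lambda^{t-1}+O(\beta^t),\tag{5}$$
where $\mu_\lambda=1-\eta\lambda+O(\lambda^2)$ and the prefactors do not depend on $t$. The same holds for $\tilde\sigma_t,\tilde h_t$. At the finitely many remaining $\lambda_k$, all responses decay exponentially. After increasing $\beta$, for $f\in\{\sigma,h\}$, $t\ge1$ and all $k$,
$$|f_t(\lambda_k)|+t\,|f_{t+1}(\lambda_k)-f_t(\lambda_k)|\le C_\eta e^{-\eta\lambda_kt/2}+C\beta^t\le Ce^{-c\lambda_kt}.\tag{6}$$

Under (1), the Abelian theorem for Laplace transforms gives $\sum_k\lambda_kw_{*,k}^2e^{-\lambda_ks}\sim Q\,\Gamma(\zeta+1)s^{-\zeta}$. With (5), this recovers the noiseless loss $\frac12Q\,\Gamma(\zeta+1)(2\eta t)^{-\zeta}(1+o(1))$ of YV.

For both admissible and corner algorithms, (2) gives the generating functions
$$\hat\sigma=\frac1{(1-z)(1+\lambda\hat\ell)},\qquad\hat h=\frac{\hat\ell}{1+\lambda\hat\ell}=(1-z)\hat\ell\,\hat\sigma.\tag{7}$$

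**Gram kernels.** For a symmetric kernel $T$, the Schur norm $\|T\|_S=\operatorname{ess\,sup}_{\mathbf x}\int|T(\mathbf x,\mathbf x')|\,d\rho(\mathbf x')$ bounds the operator norm $\|T\|_p$ on every $L^p(\rho)$.

Let $\phi=(\phi_k)$ be vectors in a real Hilbert space, with Gram matrix $G$ and $\|\phi\|_*^2:=\sup_k\lambda_kG_{kk}<\infty$. Define
$$K_G(\mathbf x,\mathbf x')=K_\phi(\mathbf x,\mathbf x')=\Big\|\sum_kx_kx_k'\phi_k\Big\|^2.$$
The series converges in mean square because the functions $x_k'/\sqrt{\lambda_k}$ are orthonormal. Orthonormality and Cauchy–Schwarz also give
$$\int K_G\,d\rho(\mathbf x')=\sum_k\lambda_kG_{kk}x_k^2,\qquad\|K_\phi-K_\psi\|_S\le\|\phi-\psi\|_*\big(\|\phi\|_*+\|\psi\|_*\big).\tag{8}$$
We have $K=K_{G^0}$ for $G^0_{ij}=2/(\lambda_i+\lambda_j)$. Likewise $B\,\mathcal U_\Sigma=K_G$ for $G_{ij}=\sum_th_t(\lambda_i)h_t(\lambda_j)$.

For real $f\in L^1(\rho)$ put $f_{ij}=\mathbb E[f(\mathbf x)x_ix_j]$. If $|G_{ij}|\le CG^0_{ij}$ and $f\in L^2(\rho)$, then
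$$\langle f,K_Gf\rangle=\sum_{i,j}G_{ij}f_{ij}^2.\tag{9}$$
Indeed, the kernels truncated to $k\le N$ converge in $L^1(\rho\otimes\rho)$ and have bounded Schur norms, so their quadratic forms converge. The case $G=G^0$ shows that the sum converges absolutely.

**Lemma 1.** *Let $\psi_k(s)=\eta e^{-\eta\lambda_ks}$ in $L^2(0,\infty)$, so that $K_\psi=\frac\eta2K$. If $\lambda_k\|\phi_k-\psi_k\|^2\to0$, then $K_\phi-\frac\eta2K$ is compact on every $L^p(\rho)$.*

*Proof.* By (8) we may assume that $d_k=\phi_k-\psi_k$ vanishes for $k>n$. For any $N>n$, the kernel $K_\phi-K_\psi$ is then a bounded finite-rank kernel plus
$$2\sum_{i\le n}x_ix_i'\sum_{j>N}x_jx_j'\langle d_i,\psi_j\rangle.$$
The Schur norm of this remainder is at most $2\sum_{i\le n}\sup_{j>N}|\langle d_i,\sqrt{\lambda_j}\psi_j\rangle|$. It tends to 0 as $N\to\infty$, because $\sqrt{\lambda_j}\psi_j\to0$ weakly. ∎

*Proof of Proposition 1.* Take $\phi_k(s)=h_{\lceil s\rceil}(\lambda_k)$. After rescaling $s$ by $\lambda_k$, (5) and dominated convergence give $\lambda_k\|\phi_k-\psi_k\|^2\to0$. Apply Lemma 1. ∎

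The same proof works if finitely many times $t$ are deleted from $\mathcal U_\Sigma$. Lemma 1 also applies to the kernel $K_{>n}$ obtained by keeping only the entries of $G^0$ with $i,j>n$. Thus $K-K_{>n}$ is compact, and
$$\kappa_p\le\|K_{>n}\|_p\le\operatorname{ess\,sup}\sum_{k>n}x_k^2.\tag{10}$$

**Lemma 2.** *Let $T$ be a real symmetric kernel with $\|T\|_S<\infty$, and let $e_p$ be its essential spectral radius on $L^p(\rho)$, $1\le p\le2$. Then $e_2\le e_p$, and the spectral radius of $T$ on $L^p$ is at most $\max(e_p,\|T\|_2)$.*

*Proof.* Fix $r>e_p$. The spectral subspace $E\subset L^p$ for $\{|\mu|\ge r\}$ is finite-dimensional. The adjoint operator is $T$ on $L^{p'}\subset L^p$. Its corresponding spectral subspace has the same dimension and lies in $E$, so it equals $E$. Hence $E\subset L^2$, which proves the second claim.

It also follows that the Riesz projection $\Pi$ is the $L^2$-orthogonal projection onto $E$. The operator $T^n(1-\Pi)$ has norm $O(r^n)$ on $L^p$. By symmetry the same holds on $L^{p'}$, and by Riesz–Thorin on $L^2$. Thus $e_2\le r$. ∎

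## C Proof of Theorem 1

Inequality (4) discards a negative term of the noise covariance. For lower bounds we need the exact dynamics.

**Second moments.** Let $\mathcal C$ be the Banach space of symmetric matrices $\mathbf C$ for which $\mathbf H^{1/2}\mathbf C\mathbf H^{1/2}$ has finite trace norm $\|\mathbf C\|$. For $\mathbf C\succeq0$ this norm is $\operatorname{Tr}(\mathbf{HC})$. Write $\circ$ for the entrywise product. Given a Gram matrix $G$ as in Section B, define
$$\mathsf R\mathbf C=\langle\mathbf x,\mathbf C\mathbf x\rangle,\qquad\mathsf S_Gf=G\circ(f_{ij}),\qquad\mathsf T_G\mathbf C=G\circ(\mathbf{HCH}),$$
$$\mathsf F_G=\tfrac1B(\mathsf S_G\mathsf R-\mathsf T_G).$$
The map $\mathsf R:\mathcal C\to L^1$ is a contraction, and $\mathsf R\mathsf S_G=K_G$. Moreover,
$$\|\mathsf S_Gf\|\le\int|f|\sum_k\lambda_kG_{kk}x_k^2\,d\rho,\qquad\|\mathsf T_G\|\le\tau(G):=\sup_k\lambda_k^2G_{kk}.\tag{11}$$
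The second bound is the standard fact that entrywise multiplication by $(\langle a_i,b_j\rangle)$ has norm at most $\sup\|a_i\|\sup\|b_j\|$ on the trace class. Truncating the vectors $\lambda_k\phi_k$, which tend to 0, shows that $\mathsf T_G$ is compact.

For $\mathbf C=\mathbf v\otimes\mathbf v$, we have $B\,\mathsf F_G\mathbf C=G\circ\operatorname{Cov}(\langle\mathbf x,\mathbf v\rangle\mathbf x)$. By the Schur product theorem, $\mathsf F_G$ preserves positivity, and on positive matrices it is monotone in $G$ for the order $\preceq$.

Put
$$G^{(z)}_{ij}=\sum_{t\ge1}z^th_t(\lambda_i)h_t(\lambda_j),\qquad\mathbf C^{(z)}(\mathbf w)=\sum_{t\ge0}z^t\sigma_t(\mathbf H)\mathbf w\otimes\sigma_t(\mathbf H)\mathbf w.$$
Let $\mathbf C_t=\mathbb E[\mathbf v_t\otimes\mathbf v_t]$. Taking second moments in (3), iterating, and summing positive terms gives
$$\sum_tz^t\|\mathbf C_t\|=\sum_{n\ge0}\big\|\mathsf F_{G^{(z)}}^n\mathbf C^{(z)}(\mathbf w_*)\big\|.\tag{12}$$

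**Lemma 3.** *Take an admissible algorithm and $z\in[\frac12,1]$, or a corner algorithm and $z\in[\frac12,1)$. Suppose that $\sum_tz^tL_t<\infty$ for all feasible targets. Then $\mathcal L_z=\sup_{\|\mathbf w_*\|\le1}\sum_tz^tL_t$ and $\sup_k\lambda_kG^{(z)}_{kk}$ are finite. For all $0\preceq G\preceq G^{(z)}$ and $\mathbf C\in\mathcal C$,*
$$\sum_{n\ge0}\|\mathsf F_G^n\mathbf C\|\le C(1+\mathcal L_z)\|\mathbf C\|.$$
*For an admissible algorithm, the constant $C$ does not depend on $z$.*

*Proof.* Each $L_t$ is a bounded nonnegative quadratic form of $\mathbf w_*$, so $\mathcal L_z<\infty$ by Banach–Steinhaus. We claim that
$$\sum_tz^t\|\mathbf C_t\|\le C(1+\mathcal L_z)\|\mathbf w_*\|^2.\tag{13}$$
This is immediate when query and output coincide. Otherwise, let $N_k=\sum_sz^s\,\mathbb En_{s,k}^2$. The left side equals
$$\|\mathbf C^{(z)}(\mathbf w_*)\|+\sum_k\lambda_kG^{(z)}_{kk}N_k,$$
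and its first term is $O(\|\mathbf w_*\|^2)$ by (6). Similarly, $2\sum_tz^tL_t\ge\sum_k\lambda_k\tilde G^{(z)}_{kk}N_k$, where $\tilde G$ is built from $\tilde h$. It suffices to show $G^{(z)}_{kk}\le C\tilde G^{(z)}_{kk}$.

By (5), $\sum_t(h_t-\tilde h_t)^2$ is bounded uniformly in $k$, so $G^{(z)}_{kk}\le2\tilde G^{(z)}_{kk}+C$. It remains to check that $\inf_k\tilde G^{(1/2)}_{kk}>0$. No term vanishes, because $(1-S_\lambda)\binom10=\lambda\binom{\alpha}{-\mathbf c}$ gives $\sum_t\tilde h_t(\lambda_k)=1/\lambda_k$. The limit as $k\to\infty$ is positive because $\tilde h_t(0)\to\eta$. This proves (13).

By (7) and Young's convolution inequality, for every $\mathbf x\in\mathcal H$,
$$G^{(z)}\circ(\mathbf x\otimes\mathbf x)\preceq\Big(\sum_{t\ge1}|\ell_t-\ell_{t-1}|z^{t/2}\Big)^2\mathbf C^{(z)}(\mathbf x),\qquad\ell_0=0.$$
The prefactor is finite, and is bounded in $z$ for admissible algorithms. Taking $\mathbf x=\mathbf e_k$ and using (13) bounds $\lambda_kG^{(z)}_{kk}$, so the operators in (12) are defined. For $\mathbf C\succeq0$ we obtain
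$$\mathsf F_{G^{(z)}}\mathbf C\preceq C\int(\mathsf R\mathbf C)(\mathbf x)\,\mathbf C^{(z)}(\mathbf x)\,d\rho.$$
Apply (12) and (13) with each data point $\mathbf x$ as the target, and integrate. This proves the lemma for $G=G^{(z)}$ and $\mathbf C\succeq0$. Monotonicity in $G$ and decomposition into positive and negative parts give the rest. ∎

**Lemma 4.** *Under the hypothesis of Lemma 3, let $0\preceq G\preceq G^{(z)}$ have bounded entries, with $|G_{ij}|\le\Lambda G^0_{ij}$ and $\tau(G)\le\frac12$. Then $\|K_G\|_2\le B+2\Lambda\tau(G)$.*

*Proof.* For $s\in[0,1]$, let $W_s=\mathsf R(B+s\mathsf T_G)^{-1}s\mathsf S_G$. On $L^2(\rho)$ it is the self-adjoint operator with quadratic form
$$\sum_{i,j}\frac{sG_{ij}}{B+s\lambda_i\lambda_jG_{ij}}f_{ij}^2.$$
The map $f\mapsto(f_{ij})\in\ell^2$ is Hilbert–Schmidt because $\mathbb E\|\mathbf x\|^4\le1$. Hence $W_s$ is compact and norm-continuous in $s$.

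Suppose that $W_sf=f\ne0$. Then $\mathbf C=(B+s\mathsf T_G)^{-1}s\mathsf S_Gf$ satisfies $\mathsf R\mathbf C=f$ and $\mathsf F_{sG}\mathbf C=\mathbf C$, contradicting Lemma 3. Since $W_0=0$, continuity of the top of the spectrum gives $W_1\preceq1$.

The coefficients in the form of $BW_1$ differ from $G_{ij}$ by at most $2\tau(G)\Lambda G^0_{ij}$. By (9) and $\|K\|_2\le1$, we get $K_G\preceq B+2\Lambda\tau(G)$. This bounds the norm, since the kernel $K_G$ is nonnegative. ∎

**Part 1.** Suppose that no feasible target diverges exponentially. Then Lemma 3 applies for all $z\in[\frac12,1)$. Take
$$G_{ij}=\sum_{t\ge t_0}z^th_t(\lambda_i)h_t(\lambda_j).$$
By (6), for large $t_0$ Lemma 4 applies with $\Lambda\le C$ and $\tau(G)\le C/t_0$, uniformly in $z$. Thus $\|K_G\|_2\le B+C/t_0$. The kernels increase with $z$, so this bound also holds at $z=1$. At $z=1$ the operator $K_G-\frac\eta2K$ is compact, which gives $\eta\kappa_2/2\le B+C/t_0$. Let $t_0\to\infty$.

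**Part 2.** Suppose that the loss is summable on all feasible targets, and let $G=G^{(1)}$. By Lemma 3, the powers of $\mathsf F_G$ are bounded. The operator
$$K_G^{n+1}=\mathsf R(B\mathsf F_G+\mathsf T_G)^n\mathsf S_G$$
differs from $B^n\mathsf R\mathsf F_G^n\mathsf S_G$ by a compact operator. Hence the essential spectral radius of $K_G$ on $L^1$, which is $\eta\kappa_1/2$, is at most $B$.

**Part 3.** Suppose that a corner algorithm diverges exponentially on no feasible target. Lemma 3 applies for all $z\in[\frac12,1)$. In particular, at each $\lambda_k$ the series $\hat h$ converges in the unit disc.

Fix $N\ge4$. We first show that every sufficiently small $s$ with $\operatorname{Re}s>0$ equals $1/\hat\ell(z_s)$ for some $|z_s|\le e^{-N|s|}$. Write $z=1-(As)^{1/\theta}r$, with $r$ in a small fixed disc around 1. Since $\theta>1$, the argument of $1-z$ stays in a compact subset of $(-\frac\pi2,\frac\pi2)$. Hence $1-|z|\ge c|s|^{1/\theta}\ge N|s|$ for small $s$. Also $s\hat\ell(z)\to r^{-\theta}$ uniformly as $s\to0$, so Rouché's theorem provides $z_s$.

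Choose $\omega_0\le N^{-2}$ so that this holds for all $s=\epsilon+\mathrm i\omega$ with $0<\epsilon\le\omega_0$ and $|\omega|\le\omega_0$. By (7), $\hat h(z_s)=1/(s+\lambda)$. For a real finitely supported sequence $(b_k)$ and $a_t=\sum_kb_kh_t(\lambda_k)$, it follows that
$$\Big|\sum_k\frac{b_k}{\lambda_k+\epsilon+\mathrm i\omega}\Big|\le\sum_{t\ge1}|a_t|e^{-N\epsilon t/2}e^{-N|\omega|t/2}.$$
Square this, integrate over $\omega$, and apply Hilbert's inequality $\sum_{t,t'\ge1}\frac{y_ty_{t'}}{t+t'}\le\pi\sum_ty_t^2$. The result is $0\preceq G\preceq G^{(z)}$ for $z=e^{-N\epsilon}$, where
$$G_{ij}=\frac N{4\pi}\int_{-\omega_0}^{\omega_0}\frac{d\omega}{(\lambda_i+\epsilon+\mathrm i\omega)(\lambda_j+\epsilon-\mathrm i\omega)}=\frac N{2\pi}\,\frac{\arctan\frac{\omega_0}{\lambda_i+\epsilon}+\arctan\frac{\omega_0}{\lambda_j+\epsilon}}{\lambda_i+\lambda_j+2\epsilon}.$$
Here $0\le G_{ij}\le\frac N4G^0_{ij}$ and $\tau(G)\le N\omega_0/(2\pi)$. Lemma 4 gives $\|K_G\|_2\le B+1$.

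Choose $n$ with $\lambda_n\le\omega_0$ and let $\epsilon\to0$. The limiting entries with $i,j>n$ are at least $\frac N8G^0_{ij}$. By (9) and (10), $\frac N8\kappa_2\le B+1$. Since $N$ is arbitrary, $\kappa_2=0$. ∎

## D Proof of Theorem 2

**The algorithm.** Take $0<\delta\le\frac12$ and $q$ with $m:=\delta\eta\le q\le\frac13$. Put $\alpha=q+m$ and iterate
$$\mathbf w_{t+1}=\mathbf w_t-\alpha\mathbf g_t-(\eta-\alpha)\mathbf u_t,\qquad\mathbf u_{t+1}=(1-\delta)\mathbf u_t+\delta\mathbf g_t.$$
The effective learning rate is $\eta$. Let $n=2q+m$. Substituting $z=(1-s)/(1+s)$ in (7) gives $\hat h=(1-s)(ns+m)/P(s)$, where
$$P(s)=P_2s^2+P_1s+P_0=(4-2\delta-n\lambda)s^2+2(\delta+q\lambda)s+m\lambda.$$
This polynomial equals $(1-s)^2\det(z^{-1}-S_\lambda)$. For $0<\lambda\le1$ its coefficients are positive, with $P_2\ge2$. Its roots therefore lie in the left half-plane, and the algorithm is admissible.

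**Its Gram matrix.** Let $G=G^{(1)}$, and let $P,P'$ be the polynomials for $\lambda_i,\lambda_j$. Put
$$X=P_1P_2'+P_1'P_2,\qquad Y=P_1P_0'+P_1'P_0,\qquad Z=P_2P_0'-P_2'P_0.$$
Parseval's identity gives
$$G_{ij}=\frac1\pi\int_{\mathbb R}\frac{n^2\omega^2+m^2}{P(\mathrm i\omega)P'(-\mathrm i\omega)}\,d\omega=\frac{2(n^2Y+m^2X)}{XY+Z^2}.$$
To evaluate the integral, use the partial fraction identity
$$m^2-n^2s^2=(IP_2s+e)P'(-s)+(-IP_2's+e')P(s).$$
It yields $G_{ij}=2I$, and eliminating $e,e'$ from the three coefficient equations gives $I$. For $i=j$ this recovers the formula for $R_\lambda$ in YV.

Now $X\ge4q(\lambda_i+\lambda_j)$, $n\le3q$, and $Y=2m[\delta(\lambda_i+\lambda_j)+2q\lambda_i\lambda_j]$. Hence
$$0<G_{ij}\le\frac{2n^2}X+\frac{2m^2}Y\le\frac{5q+\eta\Theta_{ij}}{\lambda_i+\lambda_j},\qquad\Theta_{ij}=\Big(1+\frac{2q\lambda_i\lambda_j}{\delta(\lambda_i+\lambda_j)}\Big)^{-1}.\tag{14}$$

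**Removing the discrete spectrum.** Let $Jf=(\sqrt{G^0_{ij}}f_{ij})\in\ell^2$, so that $K=J^*J$. View $\Theta$ as a multiplication operator on $\ell^2$. By (9) and (14),
$$\|K_G\|_2\le\tfrac52q+\tfrac\eta2\|\Theta^{1/2}J\|^2.$$
At fixed $q$, the contraction $\Theta^{1/2}$ tends strongly to 0 as $\delta\to0$. Let $\Pi$ be the finite-rank spectral projection of $K$ for $(\kappa_2+\epsilon,\infty)$. Then $\|\Theta^{1/2}J\Pi\|\to0$, while $\|J(1-\Pi)\|^2\le\kappa_2+\epsilon$. Therefore
$$\limsup_{\delta\to0}\|K_G\|_2\le\tfrac52q+\tfrac\eta2\kappa_2.$$
Choose $q$ and then $\delta$ so that $\|K_G\|_2<B$. By Proposition 1 and Lemma 2, the norms $\|\mathcal U_\Sigma^j\|_p$ then decay geometrically for every $p$ with $\eta\kappa_p<2B$.

**A maximal inequality.** For $f\in\{\sigma,h\}$ and real $d>0$,
$$\int\sup_{l\ge d}\langle\mathbf x,f_l(\mathbf H)\mathbf w\rangle^2d\rho\le\sum_{j\ge0}\sum_k\lambda_kw_k^2\Big(C_\eta e^{-\eta\lambda_k2^jd}+C\beta^{2^jd}\Big).\tag{15}$$
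To prove this, cover the times by blocks $[T,2T]$ with $T=2^j\lceil d\rceil$. On each block, any real sequence obeys
$$\max_la_l^2\le2a_T^2+2T\sum_{l=T}^{2T-1}(a_{l+1}-a_l)^2.$$
Take $a_l=\langle\mathbf x,f_l(\mathbf H)\mathbf w\rangle$, integrate, and use (6).

Define pointwise $\mathcal V_d^*=\sup_{l\ge d}\mathcal V_l$, $\mathcal U_d^*=\sup_{l\ge d}\mathcal U_l$, and $\bar{\mathcal V}_t=\sum_{l\le t}\mathcal V_l$. The right side of (15) is at most $C\|\mathbf w\|^2/d$. In particular, $\|\mathcal U_d^*\|_S\le C/d$.

**One long propagator.** Iterating (4) bounds $r_t$ by the sum of all products $\mathcal U_{l_j}\cdots\mathcal U_{l_1}\mathcal V_{l_0}$ with $l_0+\dots+l_j=t$. In each product some index is at least $t/(j+1)$. Replace that factor by its supremum and sum over the other indices. This gives
$$r_t\le\mathcal V_t+\sum_{j\ge1}\Big[\mathcal U_\Sigma^j\mathcal V^*_{t/(j+1)}+\sum_{i=1}^j\mathcal U_\Sigma^{j-i}\,\mathcal U^*_{t/(j+1)}\,\mathcal U_\Sigma^{i-1}\bar{\mathcal V}_t\Big].\tag{16}$$
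Since $\mathbf a=0$, we have $2L_t=\|r_t\|_1\le\|r_t\|_p$.

**Part 1.** Let $\|\mathbf w_*\|=1$. By (6) and (15),
$$\|\mathcal V_d^*\|_1\le C/d,\qquad\|\mathcal V_d^*\|_\infty\le C,\qquad\|\bar{\mathcal V}_t\|_1\le C,\qquad\|\bar{\mathcal V}_t\|_\infty\le Ct.$$
Hence $\|\mathcal V_d^*\|_p\le Cd^{-1/p}$ and $\|\bar{\mathcal V}_t\|_p\le Ct^{1-1/p}$. The $j$th bracket in (16) has $L^p$ norm at most $(j+1)^2t^{-1/p}$ times a geometrically decaying factor. Summing over $j$ proves the claim.

**Part 2.** Summing the propagator expansion over $t$ gives
$$\sum_t\|r_t\|_1\le\sum_j\|\mathcal U_\Sigma^j\|_1\sum_t\|\mathcal V_t\|_1,$$
which is finite for feasible targets. Under (1) with $\zeta<1$, we have $\|\mathcal V_d^*\|_1\le Cd^{-\zeta}$ and $\|\bar{\mathcal V}_t\|_1\le Ct^{1-\zeta}$. Then (16) gives $L_t=O(t^{-\zeta})$. The noiseless loss provides the matching lower bound.

**Part 3.** Compact support gives $\chi=0$, so $\kappa_p=0$ by (10). It also gives $\operatorname{ess\,sup}\sum_k\Theta_{kk}x_k^2\to0$ as $\delta\to0$. By (8) and (14), we can make $\|\mathcal U_\Sigma\|_S\le\epsilon$ for any $\epsilon\in(0,1)$.

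Splitting (15) into finitely many modes and a uniformly small tail shows that $d\,\|\mathcal U_d^*\|_S\to0$ as $d\to\infty$. Also by (15), $\limsup_dd^\zeta\|\mathcal V_d^*\|_1\le C_{\eta,\zeta}Q$, with a constant independent of $q$ and $\delta$. Dominated convergence in (16) yields
$$\limsup_tt^\zeta\big(2L_t-\|\mathcal V_t\|_1\big)\le C_{\eta,\zeta}Q\sum_{j\ge1}(j+1)\epsilon^j.$$
Since $\frac12\|\mathcal V_t\|_1$ is the noiseless loss, a small enough $\epsilon$ proves the claim. ∎

## E Proof of Proposition 2

**1.** The last two inequalities follow from Lemma 2 and (10). Take $J$ and $\Pi$ as in Section D. The unit vectors $E_{kk}\in\ell^2$ tend weakly to 0, so $\Pi J^*E_{kk}\to0$. Therefore $\limsup_k\|J^*E_{kk}\|_2^2\le\kappa_2+\epsilon$. Finally, $J^*E_{kk}=x_k^2/\sqrt{\lambda_k}$.

**2.** Apply the hypothesis to the projection onto the modes $k>n$. It gives
$$\|K_{>n}K\|_1\le\operatorname*{ess\,sup}_{\mathbf x'}\int\sum_{k>n}x_k^2\,K(\mathbf x,\mathbf x')\,d\rho(\mathbf x)\le\tau_1\sum_{k>n}\lambda_k\to0.$$
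Since $K^2-K_{>n}K$ is compact, $K^2$ is compact on $L^1$. Hence $\kappa_2\le\kappa_1=0$.

**3.** Give the coordinates independent symmetric signs. For $\kappa=0$, take $x_k^2=\lambda_k$. For $\kappa>0$, choose $n\ge1$ with $s=\sum_{k>n}\lambda_k\le\kappa$. Let $\iota=k$ with probability $\lambda_k/\kappa$ for each $k>n$, and let $\iota=0$ otherwise. Put
$$x_k^2=\kappa\mathbf 1_{\iota=k}\quad(k>n),\qquad x_k^2=\lambda_k\frac{1-\kappa\mathbf 1_{\iota\ne0}}{1-s}\quad(k\le n).$$
Then $\|\mathbf x\|=1$ and $\mathbb Ex_k^2=\lambda_k$. Both ends of the inequality in item 1 equal $\kappa$.

**4.** The Matérn RKHS is a Sobolev space with a translation-invariant norm, in which $C_c^\infty$ is dense. It therefore contains a unit vector $\varphi$ with $\varphi(0)^2\ge1-\epsilon$, supported in some ball $|\mathbf y|\le\Delta$.

Let $\mathbf Y$ be the orthogonal projection in $\mathcal H$ onto the complement of the span of the data features with $|\mathbf y|\le R$. Put $f=\|\mathbf{Yx}\|^2\in[0,1]$, so that $f=0$ for $|\mathbf y|\le R$. For $|\mathbf y|>R+\Delta$, the translate $\varphi(\cdot-\mathbf y)$ is orthogonal to that span, so $f\ge1-\epsilon$. By (9) and Cauchy–Schwarz,
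$$(\mathbb Ef^2)^2=\Big(\sum_{i,j}f_{ij}Y_{ij}\Big)^2\le\langle f,Kf\rangle\operatorname{Tr}(\mathbf H\mathbf Y^2)=\langle f,Kf\rangle\,\mathbb Ef.$$
Consequently,
$$\frac{\langle f,Kf\rangle}{\|f\|_2^2}\ge(1-\epsilon)^2\,\frac{\mathbb P(|\mathbf y|>R+\Delta)}{\mathbb P(|\mathbf y|>R)}.$$
The last ratio has upper limit 1 as $R\to\infty$, since otherwise the tail would decay exponentially. The functions $f/\|f\|_2$ tend weakly to 0 because the measures of their supports do. Hence $\kappa_2\ge(1-\epsilon)^2$. Item 1 and $\chi\le1$ finish the proof. ∎

## F Proof of Theorem 3

**The noise operator.** Put $u=e^{-2y}$, which has density $2u$ on $(0,1)$. The features $\mathbf x=u^{-1/2}\mathbf 1_{[0,u]}\in L^2(0,1)$ reproduce the Laplace kernel. The Hessian has integral kernel $2(1-\max(v,v'))$ and eigenfunctions $\sqrt2\cos\omega_kv$, where $\omega_k=\pi(k-\frac12)$. Thus
$$\lambda_k=\frac2{\omega_k^2},\qquad x_k=\frac{\sqrt2\sin\omega_ku}{\omega_k\sqrt u}.$$

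The functions $\omega_k^2e^{-\omega_k^2s}$ have Gram matrix $G^0$. Hence
$$K(u,v)=\frac1{uv}\int_0^\infty q_s(u,v)^2\,ds,$$
where $q_s$ is the heat kernel on $[0,1]$ with a Dirichlet condition at 0 and a Neumann condition at 1. In terms of the heat kernel $\bar q_s$ of $\mathbb R/4\mathbb Z$,
$$q_s(u,v)=\bar q_s(u-v)-\bar q_s(u+v)+\bar q_s(u+v-2)-\bar q_s(u-v+2).$$
So $uvK(u,v)$ is a signed sum of 16 values of the Green function of a flat two-dimensional torus. That function is smooth apart from the singularity $-\frac1{2\pi}\log|\cdot|$ at the origin. Collecting the singularities of the four terms built from $u\pm v$ gives
$$uvK(u,v)=\frac1{2\pi}\log\frac{u^2+v^2}{|u^2-v^2|}+g(u,v).$$
The remainder $g$ is smooth on $[0,1]^2\setminus\{(1,1)\}$, is $O(1+|\log(2-u-v)|)$, and vanishes when $uv=0$. Therefore $g/(uv)$ is a Schur-norm limit of continuous kernels, and defines a compact operator on every $L^p(\rho)$.

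**Its essential spectrum.** The map $f\mapsto e^{-2s/p}f(e^{-s})$ is a multiple of an isometry from $L^p(\rho)$ onto $L^p(0,\infty)$. It turns the main term of $K$ into the Wiener–Hopf operator with kernel
$$\tfrac1\pi e^{-\gamma(s-s')}\log\coth|s-s'|,\qquad\gamma=\tfrac2p-1.$$
Expanding $\log\coth s=2\sum_{j\text{ odd}}e^{-2js}/j$, we find its symbol
$$\frac8\pi\sum_{j\ge1\text{ odd}}\frac1{4j^2-(\gamma+\mathrm i\omega)^2}=\Phi(\gamma+\mathrm i\omega),\qquad\omega\in\mathbb R.$$

We use the following classical theorem (Krein, 1958; Gohberg & Feldman, 1974). Let $T$ be a Wiener–Hopf operator on $L^p(0,\infty)$, $1\le p<\infty$, with an integrable convolution kernel. Then $\mu-T$ is Fredholm exactly when $\mu$ is off the closed curve formed by the symbol and the point 0. In that case its index equals, up to sign, the winding number of the curve around $\mu$.

The convolution kernel is positive, so the symbol has largest modulus at $\omega=0$. This gives $\kappa_p=\Phi(\gamma)$. For $\gamma>0$, the series shows that $\operatorname{Im}\Phi(\gamma+\mathrm i\omega)$ has the sign of $\omega$. The curve therefore winds exactly once around each point of $(0,\kappa_p)$.

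**Part 1.** We have $\eta\kappa_p<2B$ exactly when $1/p<\xi$. Apply Theorem 2.

**Part 2.** We may assume $\xi<\xi'<1$. Suppose that $L_t=O(t^{-\xi'})$ for all feasible targets. By Banach–Steinhaus the bound is uniform on the unit ball, so
$$\mathcal L_{1-\epsilon}\le C\epsilon^{\xi'-1}.\tag{17}$$
Choose $p$ with $\xi<1/p<\xi'$. Then $2B/\eta<\kappa_p$ and $2<p'<\infty$.

We first construct a fixed point of the noise dynamics. Let $G_{ij}=\sum_{t\ge t_0}h_t(\lambda_i)h_t(\lambda_j)$, with $t_0$ so large that $\tau(G)\le\frac12$. Consider
$$W=\mathsf R(B+\mathsf T_G)^{-1}\mathsf S_G=\sum_{l\ge0}(-1)^lB^{-l-1}K_{G[l]},\qquad G[l]_{ij}=G_{ij}(\lambda_i\lambda_jG_{ij})^l.$$
Each $G[l]$ is a Gram matrix with $\lambda_kG[l]_{kk}\le C2^{-l}$. For $l\ge1$ these numbers also tend to 0 as $k\to\infty$. By (8), the series converges in Schur norm and its terms with $l\ge1$ are compact. Thus $W-\frac\eta{2B}K$ is compact, and $1-W$ has index $\pm1$ on $L^p$.

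By symmetry, the dual of its cokernel is its kernel in $L^{p'}\subset L^p$. A nonzero index therefore forces a nonzero real $f\in L^p$ with $Wf=f$. The matrix $\mathbf C=(B+\mathsf T_G)^{-1}\mathsf S_Gf$ satisfies $\mathsf R\mathbf C=f$ and $\mathsf F_G\mathbf C=\mathbf C$.

Next we show that discounting changes this fixed point too little for (17) to hold. For $z=1-\epsilon$, split $G=G'+G''$, where $G'_{ij}=\sum_{t\ge t_0}z^th_t(\lambda_i)h_t(\lambda_j)$. Then $0\preceq G'\preceq G^{(z)}$ and $G''\succeq0$. By (6), $\lambda_kG''_{kk}\le C\min(1,\epsilon/\lambda_k)$. Since $x_k^2\le\lambda_k/u$ and $\sum_k\min(\lambda_k,\epsilon)\le C\sqrt\epsilon$,
$$\sum_k\lambda_kG''_{kk}x_k^2\le C\min(1,\sqrt\epsilon/u).$$
The right side has $L^{p'}(\rho)$ norm $O(\epsilon^{1/p'})$, and $\tau(G'')=O(\epsilon)$. By (11) and Hölder's inequality, $\|\mathsf F_{G''}\mathbf C\|=O(\epsilon^{1-1/p})$.

Finally, $(1-\mathsf F_{G'})\mathbf C=\mathsf F_{G''}\mathbf C$. Lemma 3 and (17) give
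$$\|\mathbf C\|\le\sum_{n\ge0}\|\mathsf F_{G'}^n\mathsf F_{G''}\mathbf C\|=O(\epsilon^{\xi'-1/p})\to0.$$
This contradicts $\mathsf R\mathbf C=f\ne0$. Hence the bound $L_t=O(t^{-\xi'})$ fails on some feasible target $\mathbf w$.

For the last assertion, define $\mathbf w^0$ by $\lambda_k(w_k^0)^2=\lambda_k^\zeta-\lambda_{k+1}^\zeta$. It obeys (1) because $\lambda_{k+1}/\lambda_k\to1$. So does $\mathbf w^0+\mathbf w$, since the tail sum of the feasible target $\mathbf w$ is $O(\lambda)=o(\lambda^\zeta)$. By the triangle inequality for $\sqrt{L_t}$, the bound fails on at least one of $\mathbf w^0$ and $\mathbf w^0+\mathbf w$. ∎
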